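\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}^1}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ty}{\tilde y}
\newcommand{\eps}{\varepsilon}

\title{Sharp transversality conditions and rigidity of extremizers\\ in the Hahn quantum variational calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quantum variational problems whose Lagrangian depends on the end-points. The generalized natural boundary conditions are proved under an integrable Lipschitz bound in the end-point variables, and integrability is shown to be the exact threshold. When the fixed point of the Hahn map lies outside $[a,b]$ and $a,b$ are on different orbits, we prove a much stronger necessary condition. If an analytic problem has a local extremizer, then \emph{every} function with the same end values satisfies the Euler--Lagrange equation and the natural boundary conditions. A corresponding multiplier rule holds for any finite number of isoperimetric constraints.

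\medskip\noindent
\textbf{Keywords:} Hahn's difference operator; calculus of variations; generalized natural boundary conditions; null Lagrangian; isoperimetric problem.

\noindent\textbf{AMS Subject Classification:} 39A13, 39A70, 49K05, 49K15.
\end{abstract}

\section{Introduction}

In the classical calculus of variations an extremizer of $\int_a^bL(t,y,y')\,dt$ solves the Euler--Lagrange equation, and each free end-point contributes a natural boundary condition. Some economic models lead to Lagrangians that also contain the unknown end values, and the boundary conditions then acquire integral terms \cite{CTZ}.

In the Hahn quantum variational calculus, $y'$ is replaced by the difference quotient of $y$ between $t$ and $\sigma(t)=qt+\omega$, where $0<q<1$ and $\omega\ge0$ \cite{Hahn}. The integral becomes a sum over the orbits of $a$ and $b$ under $\sigma$, which converge to $\omega_0=\omega/(1-q)$ \cite{AHA}. Malinowska and Torres \cite{MT} obtained the Euler--Lagrange equation in this setting, and higher-order problems were treated in \cite{BMT}. Malinowska and Martins \cite{MM} allowed $L$ to depend on $y(a)$ and $y(b)$. Their main theorem asserts that a local extremizer satisfies the Euler--Lagrange equation and, at free end-points,
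\begin{equation}\label{nbc}
\partial_3L\big|_{t=a}=\int_a^b\partial_4L\,d_{q,\omega}t,\qquad
\partial_3L\big|_{t=b}=-\int_a^b\partial_5L\,d_{q,\omega}t .
\end{equation}
It assumes that $L$ is differentiable uniformly in $t$ along every variation, and that the partial derivatives of $L$ along every competitor have Hahn derivatives continuous at $\omega_0$. Brito da Cruz and Martins \cite{BM} extended these conditions to the general quantum operator of Hamza et al.\ \cite{HSSA}, with an additional real parameter in $L$. In all these works the necessary condition is an equation along the extremizer.

The aim of this paper is to improve both the hypotheses and the conclusion of the theorem of \cite{MM}. We work with vector-valued functions and with the operator of \cite{HSSA}.

First, for arbitrary end-point constraints, we replace the hypotheses by pointwise differentiability and one integrable bound (Theorem~\ref{thm:nbc}). Integrability of the bound cannot be weakened at all (Theorem~\ref{thm:sharp}). Summable bounds of this kind are familiar from infinite horizon problems \cite{ES}.

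Second, and mainly, we strengthen the conclusion when $\omega_0\notin[a,b]$ and the orbits of $a$ and $b$ are disjoint. We call this position \emph{interlaced}. For given $a,b,q$ it occurs for all but countably many $\omega$ with $\omega_0\notin[a,b]$. It is known that the Hahn integral need not be monotone \cite{AHA,BMT}, and this is exactly the position in which monotonicity fails. We show that an extremizer then obeys a hierarchy of further conditions, one for each order of smoothness of $L$ (Theorem~\ref{thm:jets}). For analytic $L$ they force the Euler--Lagrange equation and \eqref{nbc} to hold for all functions with the end values of the extremizer (Theorem~\ref{thm:rigid}). This characterizes the analytic fixed end-point problems that have a local extremizer. Under finitely many isoperimetric constraints, the multipliers can be chosen so that the Euler--Lagrange equation holds identically (Theorem~\ref{thm:iso}). We know of no earlier results of this type.

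Section~\ref{sec:pre} fixes the notation. The theorems are stated and proved in Section~\ref{sec:main}. The examples of Section~\ref{sec:ex} show, among other things, that neither analyticity nor interlacing can be dropped. Section~\ref{sec:con} contains conclusions and open questions.

\section{Preliminaries}\label{sec:pre}

Let $a<b$ and $\omega_0$ be real numbers, and let $I$ be the smallest closed interval containing them. Let $\sigma:I\to I$ be continuous and strictly increasing, with $\sigma(\omega_0)=\omega_0$ and with $\sigma(t)$ strictly between $t$ and $\omega_0$ for $t\ne\omega_0$. Then $\sigma^n(t)\to\omega_0$ monotonically. Put $\mu(t)=\sigma(t)-t$. Following \cite{HSSA}, define
\[
D[f](t)=\frac{f(\sigma(t))-f(t)}{\mu(t)}\quad(t\ne\omega_0),\qquad D[f](\omega_0)=f'(\omega_0),
\]
\[
\int_{\omega_0}^cf\,d_\sigma t=-\sum_{n\ge0}\mu(\sigma^n(c))f(\sigma^n(c)),\qquad
\int_a^b=\int_{\omega_0}^b-\int_{\omega_0}^a .
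\]
The Hahn calculus is the case $\sigma(t)=qt+\omega$.

Let $O_c=\{\sigma^n(c):n\ge0\}$ for $c\neq\omega_0$, and $O_{\omega_0}=\emptyset$. Let $S$ be the symmetric difference of $O_a$ and $O_b$. Put $\eps=1$ on $S\cap O_a$ and $\eps=-1$ on $S\cap O_b$. After cancelling common terms,
\begin{equation}\label{int}
\int_a^bf\,d_\sigma t=\sum_{t\in S}\eps(t)\mu(t)f(t).
\end{equation}
We say that the integral exists if the sum over each of $S\cap O_a$ and $S\cap O_b$ converges in its natural order. Note that $\sum_{t\in S}|\mu(t)|<\infty$.

\begin{definition}
The end-points are \emph{separated} if $a\le\omega_0\le b$, \emph{resonant} if $a\in O_b$ or $b\in O_a$, and \emph{interlaced} otherwise.
\end{definition}

In the resonant position $S$ is finite. In the other two positions $O_a\cap O_b=\emptyset$. The weights $\eps\mu$ are positive in the separated and resonant positions. In the interlaced position they have opposite signs on the two orbits.

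Fix $d\ge1$. Let $\Y$ be the space of $y:I\to\R^d$ such that $y$ and $D[y]$ are bounded and continuous at $\omega_0$, with the norm
\[
\|y\|=\sup_I|y|+\sup_I|D[y]|.
\]
In \cite{MM} the suprema are taken over $[a,b]$ only. Our neighbourhoods are no larger, so our notion of local extremizer is no more restrictive. A function that is constant outside a finite subset of $I\setminus\{\omega_0\}$ belongs to $\Y$.

A function is called smooth or analytic on a set if it is so on an open neighbourhood of the set. A zero of a $C^1$ map into $\R^m$ is \emph{regular} if the derivative there is onto. We shall use the following standard fact.

\begin{lemma}\label{lem:stable}
If $f_n\to f$ in $C^1$ near a regular zero $x\in\R^N$ of $f$, then for large $n$ the maps $f_n$ have regular zeros $x_n\to x$.
\end{lemma}

\begin{proof}
Freeze all but $m$ variables so that $A=f'(x)$ is invertible. On any sufficiently small closed ball about $x$, and for large $n$, the map $\mathrm{id}-A^{-1}f_n$ has derivative of norm at most $1/2$ and sends the ball into itself. Its fixed point is a regular zero of $f_n$.
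\end{proof}

\section{Main results}\label{sec:main}

Write $z(y)=(y(a),y(b))$ and $\{y\}(t)=(t,y(\sigma(t)),D[y](t),y(a),y(b))$. Given $L:I\times\R^{4d}\to\R$ and a set $C\subset\R^{2d}$, we study the problem
\begin{equation}\label{P}
\cL[y]=\int_a^bL\{y\}(t)\,d_\sigma t\longrightarrow\mathrm{extr},\qquad z(y)\in C .
\end{equation}
A function $y\in\Y$ is \emph{admissible} if $z(y)\in C$ and $\cL[y]$ exists. An admissible $\ty$ is a \emph{local minimizer} if $\cL[\ty]\le\cL[y]$ for all admissible $y$ with $\|y-\ty\|$ small enough. Local maximizers are the local minimizers for $-L$, and both are called local extremizers. A parameter in $L$, as in \cite{BM}, can be treated as an end value of an extra component of $y$.

The symbols $\partial_2L,\dots,\partial_5L$ denote the gradients in the four vector arguments. Our standing hypothesis is
\begin{itemize}
\item[(H)] $L(t,\cdot)$ is differentiable on $\R^{4d}$ for each $t\in I$.
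\end{itemize}

\subsection{The Euler--Lagrange equation and natural boundary conditions}

For an admissible $\ty$ let $p(t)=\partial_3L\{\ty\}(t)$, $t\in S$. At most one end-point $c$ lies outside $S$, and $p(c)$ is defined as follows. In the resonant position $c=\sigma(t)$ with $t\in S$, and we put $p(c)=p(t)+\mu(t)\partial_2L\{\ty\}(t)$. If $c=\omega_0$, then $p(c)$ is the limit of $p(t)$ as $t\to\omega_0$ in $S$, when it exists.

For $\zeta=(\zeta_a,\zeta_b)\in\R^{2d}$ put $\zeta_0=\zeta_c$ if an end-point $c$ equals $\omega_0$, and $\zeta_0=0$ otherwise. Let $h_\zeta\in\Y$ be equal to $\zeta_a$ at $a$, to $\zeta_b$ at $b$, and to $\zeta_0$ elsewhere.

\begin{definition}
A vector $\zeta$ is \emph{tangent} to $C$ at $z(\ty)$ if there are $s_j\downarrow0$ and $\zeta^j\to\zeta$ with $z(\ty)+s_j\zeta^j\in C$. It is \emph{dominated} if these sequences can be chosen so that, for some $\ell:S\to[0,\infty)$,
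\begin{equation}\label{dom}
\bigl|L\{\ty+s_jh_{\zeta^j}\}(t)-L\{\ty\}(t)\bigr|\le s_j\ell(t)\quad(t\in S,\ j\ge1),\qquad
\sum_{t\in S}|\mu(t)|\ell(t)<\infty .
\end{equation}
\end{definition}

By (H), any finite set of points $t$ may be ignored in \eqref{dom}. If $a,b\ne\omega_0$, then outside a finite set only the arguments $y(a),y(b)$ are changed. Thus an integrable Lipschitz bound in these two arguments suffices. If $L\in C^1(I\times\R^{4d})$, every tangent vector is dominated, in all positions.

\begin{theorem}[Transversality conditions]\label{thm:nbc}
Assume {\rm(H)} and let $\ty$ be a local minimizer of \eqref{P}. Then
\begin{equation}\label{EL}
D[p](t)=\partial_2L\{\ty\}(t)\qquad(t\in S).
\end{equation}
Let $\zeta$ be a dominated tangent vector. If $\zeta_0\ne0$, assume that $p(\omega_0)$ exists. Then the following integral exists and
\begin{equation}\label{TC}
p(b)\cdot\zeta_b-p(a)\cdot\zeta_a+\int_a^b\bigl(\partial_4L\{\ty\}\cdot\zeta_a+\partial_5L\{\ty\}\cdot\zeta_b\bigr)\,d_\sigma t\ \ge\ 0 ,
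\end{equation}
where a term $p(\omega_0)\cdot0$ is read as $0$. Equality holds if $-\zeta$ is also a dominated tangent vector.
\end{theorem}

\begin{proof}
Let $t\in S$. If $\sigma(t)\notin S$, then \eqref{EL} is the definition of $p(\sigma(t))$. Otherwise $\sigma(t)$ is not an end-point, and the value $y(\sigma(t))$ enters only the terms of \eqref{int} indexed by $t$ and $\sigma(t)$. The gradient of $\cL$ with respect to this value is
\begin{equation}\label{grad}
\eps(t)\bigl(\mu(t)\partial_2L\{y\}(t)+\partial_3L\{y\}(t)-\partial_3L\{y\}(\sigma(t))\bigr).
\end{equation}
It vanishes at $\ty$, which is \eqref{EL}.

By \eqref{dom} the functions $\ty+s_jh_{\zeta^j}$ are admissible, and they converge to $\ty$. Put $h=h_\zeta$ and $f=\partial_4L\{\ty\}\cdot\zeta_a+\partial_5L\{\ty\}\cdot\zeta_b$. By (H), for each $t\in S$,
\[
\frac{L\{\ty+s_jh_{\zeta^j}\}(t)-L\{\ty\}(t)}{s_j}\longrightarrow
g(t):=\partial_2L\{\ty\}(t)\cdot h(\sigma(t))+p(t)\cdot D[h](t)+f(t).
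\]
Minimality and dominated convergence give $\sum_S\eps\mu g\ge0$, with absolute convergence. By \eqref{EL},
\[
\mu(t)g(t)=(p\cdot h)(\sigma(t))-(p\cdot h)(t)+\mu(t)f(t).
\]
Along an infinite orbit $p\cdot h$ is eventually $0$ if $\zeta_0=0$, and tends to $p(\omega_0)\cdot\zeta_0$ otherwise. So in each position the differences, multiplied by $\eps$, sum to $p(b)\cdot\zeta_b-p(a)\cdot\zeta_a$. Hence the integral of $f$ exists and \eqref{TC} holds. The last assertion follows by linearity in $\zeta$.
\end{proof}

\begin{remark}
Hypothesis (H3) of \cite{MM} requires $\partial_iL\{y\}\in\Y$ for all $y\in\Y$. Together with the uniform differentiability assumed there, it gives \eqref{dom} with constant $\ell$ for every free direction, and it gives the existence of $p(\omega_0)$. It also extends \eqref{EL} to $\omega_0$ by continuity. Thus Theorem~\ref{thm:nbc} contains the main theorem of \cite{MM} for non-resonant end-points. The inclusion is strict: in the Hahn case (H3) fails already for $L=\frac12(D[y])^2$, as $y=|t-\omega_0|^{3/2}$ shows.

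For resonant end-points the statement of \cite{MM} has to be restricted to $S$, as above. Indeed, let $f$ be the indicator of the end-point $c\notin S$ and let $L=f(t)y(\sigma(t))$. Then $\cL\equiv0$, but the Euler--Lagrange equation fails at $c$.
\end{remark}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d=1$, $b\ne\omega_0$, let $y(a)$ be fixed or free and $y(b)$ free, and let $\ell:S\to[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item For every $L$ satisfying {\rm(H)} and $|\partial_5L(t,\cdot)|\le\ell(t)$ on $S$, every local minimizer $\ty$ satisfies $p(b)=-\int_a^b\partial_5L\{\ty\}\,d_\sigma t$.
\item $\sum_{t\in S}|\mu(t)|\ell(t)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (2) holds, the vectors $(0,\pm1)$ are dominated and Theorem~\ref{thm:nbc} gives (1).

Suppose that (2) fails. There is $t_0\in S$ such that all $t_n=\sigma^n(t_0)$ lie in $S$ and the numbers $\alpha_n=|\mu(t_n)|\ell(t_n)$ satisfy $\alpha_0>0$ and $\sum\alpha_n=\infty$. Take $\varphi\in C_c^\infty(\R)$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Choose $\eta>0$ with $\eta\sup|\varphi'|\le\alpha_0$ and $\eta\sup|x\varphi''(x)|\le1$. Set
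\[
R_n=e^{\alpha_1+\dots+\alpha_n},\qquad G_n(x)=\eta R_n^{-1}\varphi(R_nx)\quad(n\ge0),\qquad G_{-1}=0 .
\]
Then $|G_n'-G_{n-1}'|\le\alpha_n$. For $n\geq1$ this is the mean value theorem for $\theta\mapsto\varphi'(e^\theta x)$. Define
\[
L\{y\}(t_n)=\frac{G_n(y(b))-G_{n-1}(y(b))}{\eps(t_n)\mu(t_n)},
\]
and $L=0$ at all other $t$. Then $|\partial_5L|\le\ell$ and $\cL[y]=\lim G_n(y(b))=0$, so every admissible function is a minimizer. If $y(b)=0$, then $p=0$, whereas $\int_a^b\partial_5L\{y\}\,d_\sigma t=\lim G_n'(0)=\eta\neq0$.
\end{proof}

In this counterexample $L\{y\}$ and all $\partial_iL\{y\}$ have finite support for every $y$. So (H3) cannot replace the integrable bound.

\subsection{Rigidity for interlaced end-points}\label{sec:rigid}

For the rest of Section~\ref{sec:main} we assume:
\begin{itemize}
\item[(I)] the end-points are interlaced, $\sigma$ is analytic on $I$, and $q:=\sigma'(\omega_0)\in(0,1)$.
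\end{itemize}
The conditions on $\sigma$ hold for every Hahn operator. We translate $t$ so that $\omega_0=0$. All points of $S$ then have the same sign. Since $\sigma(t)=qt(1+O(t))$ and orbits converge geometrically, the limits
\begin{equation}\label{star}
c^*=\lim_{n\to\infty}q^{-n}\sigma^n(c),\qquad c\in\{a,b\},
\end{equation}
exist, are non-zero, and have that same sign.

For $z\in\R^{2d}$ we regard the Euler--Lagrange expression as a function on $I\times\R^{3d}$:
\[
E_L^z(t,u,v,w)=\mu(t)\partial_2L(t,u,v,z)+\partial_3L(t,u,v,z)-\partial_3L\bigl(\sigma(t),u+\mu(\sigma(t))w,w,z\bigr).
\]
Write $\langle y\rangle(t)=(t,y(\sigma(t)),D[y](t),D[y](\sigma(t)))$. The gradient \eqref{grad} equals $\eps(t)E_L^{z(y)}\langle y\rangle(t)$, and the Euler--Lagrange equation for $y$ says that it vanishes on $S$. We denote by $T_L[y]\cdot\zeta$ the left side of \eqref{TC} computed along $y$.

\begin{lemma}\label{lem:var}
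If $L\in C^1(I\times\R^{4d})$ and $y,h\in\Y$, then
\[
\delta\cL[y,h]:=\frac{d}{d\theta}\cL[y+\theta h]\Big|_{\theta=0}
=\sum_{t\in S}\eps(t)E_L^{z(y)}\langle y\rangle(t)\cdot h(\sigma(t))+T_L[y]\cdot z(h).
\]
Both $\delta\cL[y,h]$ and $T_L[y]$ are continuous in $y$. If $E_L^z\equiv0$, then $\cL$ is constant on $\{y:z(y)=z\}$.
\end{lemma}

\begin{proof}
The derivatives of $L$ are uniformly continuous on compact sets and $\sum_S|\mu|<\infty$. This justifies termwise differentiation and gives the continuity. With $p=\partial_3L\{y\}$,
\[
\mu\bigl(\partial_2L\{y\}\cdot(h\circ\sigma)+p\cdot D[h]\bigr)=E_L^{z(y)}\langle y\rangle\cdot(h\circ\sigma)+(p\cdot h)\circ\sigma-p\cdot h .
\]
Multiply by $\eps$ and sum. Since $p\cdot h$ is continuous at $0$, the two contributions at $0$ cancel, and the formula follows. For the last claim, apply it along the segment joining two functions with end values $z$.
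\end{proof}

We now concentrate variations near the fixed point, as one does in the classical proof of Legendre's condition. For $\tau\in S$ and $\xi=(\xi_1,\xi_2,\xi_3)\in\R^{3d}$ let
\[
h_{\tau,\xi}(\sigma^i(\tau))=\tau\xi_i\quad(i=1,2,3),\qquad h_{\tau,\xi}=0\ \text{ elsewhere}.
\]
This variation preserves the end values. It affects only the four terms of $\cL$ indexed by $\tau,\dots,\sigma^3(\tau)$. Since $\mu(\sigma^i(\tau))/\tau\to(q-1)q^i$ as $\tau\to0$, there is $K$ independent of $\tau$ with
\begin{equation}\label{small}
\|h_{\tau,\xi}\|\le K|\xi| .
\end{equation}

Fix $y\in\Y$ for which $\cL[y]$ exists, and put $z=z(y)$, $u_0=y(0)$, $v_0=D[y](0)$. Suppose that $L(\cdot,z)$ is $C^{k+1}$ near $(0,u_0,v_0)$, where $k\ge0$. For $j\le k$ let
\[
E^{(j)}(t,x,v,w)=\frac1{j!}\frac{d^j}{d\theta^j}E_L^z(\theta t,u_0+\theta x,v,w)\Big|_{\theta=0}.
\]
This is a homogeneous polynomial of degree $j$ in $(t,x)$, whose coefficients we regard as germs of functions of $(v,w)$ at $(v_0,v_0)$. We say that $L$ has \emph{order at least $k$} if $E^{(j)}=0$ for all $j<k$.

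\begin{lemma}\label{lem:blow}
Suppose that $L$ has order at least $k$, and put
\[
\Psi_\tau(\xi)=\eps(\tau)\,\tau^{-k-1}\bigl(\cL[y+h_{\tau,\xi}]-\cL[y]\bigr).
\]
As $\tau\to0$ in $S$, the functions $\Psi_\tau$ converge in $C^1$ on a ball about $0$ to a function $\Phi$, the same for both orbits. One has $\Phi(0)=0$, and $\Phi$ is analytic if $L(\cdot,z)$ is. If $\Phi$ vanishes near $0$, then $E^{(k)}=0$.
\end{lemma}

\begin{proof}
By \eqref{grad},
\[
\partial_{\xi_i}\Psi_\tau(\xi)=\tau^{-k}E_L^z\langle y+h_{\tau,\xi}\rangle(\sigma^{i-1}(\tau)),\qquad i=1,2,3 .
\]
Put $\xi_0=\xi_4=0$ and $\Delta_i=(\xi_{i+1}-\xi_i)/((q-1)q^i)$. Recall that $y'(0)=v_0$ and that $D[y]$ is continuous at $0$. Hence, for $0\le i\le3$ and uniformly for bounded $\xi$,
\[
\frac{\sigma^i(\tau)}{\tau}\to q^i,\qquad
\frac{(y+h_{\tau,\xi})(\sigma^i(\tau))-u_0}{\tau}\to q^iv_0+\xi_i,\qquad
D[y+h_{\tau,\xi}](\sigma^i(\tau))\to v_0+\Delta_i .
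\]
Taylor's formula gives $\tau^{-k}E_L^z(\tau t,u_0+\tau x,v,w)\to E^{(k)}(t,x,v,w)$, uniformly for bounded $(t,x)$ and for $(v,w)$ near $(v_0,v_0)$. Therefore, uniformly on a small ball,
\[
\partial_{\xi_i}\Psi_\tau(\xi)\to g_i(\xi):=E^{(k)}(q^{i-1},\,q^iv_0+\xi_i,\,v_0+\Delta_{i-1},\,v_0+\Delta_i).
\]
As $\Psi_\tau(0)=0$, we get $C^1$ convergence to $\Phi(\xi)=\int_0^1\sum_ig_i(\theta\xi)\cdot\xi_i\,d\theta$, and $\partial_{\xi_i}\Phi=g_i$. This formula also gives analyticity.

If $\Phi$ vanishes near $0$, so does $g_2$. The linear map $\xi\mapsto(\xi_2,\Delta_1,\Delta_2)$ is invertible. Hence $E^{(k)}(q,x,v,w)=0$ for all $(x,v,w)$ near $(q^2v_0,v_0,v_0)$. Since $E^{(k)}$ is a homogeneous polynomial in $(t,x)$, it is zero.
\end{proof}

\begin{theorem}[Necessary conditions at the fixed point]\label{thm:jets}
Assume {\rm(I)}. Let $\ty$ be a local extremizer of \eqref{P}, and put $z=z(\ty)$, $u_0=\ty(\omega_0)$, $v_0=D[\ty](\omega_0)$. Suppose that $L(\cdot,z)$ is $C^{k+1}$ near $(\omega_0,u_0,v_0)$. Then all derivatives of $E_L^z$ in $(t,u)$ of order at most $k$ vanish at $(\omega_0,u_0,v,w)$, for all $v,w$ near $v_0$. In particular, already for $k=0$, the function $v\mapsto L(\omega_0,u_0,v,z)$ is affine near $v_0$.
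\end{theorem}

\begin{proof}
We show by induction on $j\le k$ that $E^{(j)}=0$. Suppose that $L$ has order at least $j$, and apply Lemma~\ref{lem:blow} with $j$ in place of $k$. By \eqref{small}, the differences $\cL[\ty+h_{\tau,\xi}]-\cL[\ty]$, for small $\xi$ and all $\tau\in S$, are either all non-negative or all non-positive. The factor $\eps(\tau)\tau^{-j-1}$ is positive on one orbit and negative on the other. Letting $\tau\to0$ along each orbit gives both $\Phi\ge0$ and $\Phi\le0$ near $0$. Thus $E^{(j)}=0$.

The last statement follows from $E^{(0)}=\partial_3L(\omega_0,u_0,v,z)-\partial_3L(\omega_0,u_0,w,z)$.
\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume {\rm(I)} and let $L$ be analytic on $I\times\R^{4d}$. Let $\ty$ be a local extremizer of \eqref{P} and $z=z(\ty)$. Then $E_L^z\equiv0$ on $I\times\R^{3d}$. Moreover, for \emph{every} $y\in\Y$ with $z(y)=z$:
\begin{enumerate}
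\item $y$ satisfies the Euler--Lagrange equation, and $\cL[y]=\cL[\ty]$;
\item $T_L[y]\cdot\zeta=0$ whenever $\zeta$ and $-\zeta$ are tangent to $C$ at $z$. In particular, $y$ satisfies the natural boundary condition \eqref{nbc} at each free end-point.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:jets} applies for all $k$, so the Taylor series of $E_L^z$ at $(\omega_0,u_0,v_0,v_0)$ is zero. Since $E_L^z$ is analytic on the connected set $I\times\R^{3d}$, it vanishes identically. With Lemma~\ref{lem:var} this gives (1).

Let $y_\theta=\ty+\theta(y-\ty)$. By (1), $\cL[y_\theta]=\cL[\ty]$, so $y_\theta$ is itself a local extremizer for small $|\theta|$. Theorem~\ref{thm:nbc} gives $T_L[y_\theta]\cdot\zeta=0$ for these $\theta$.

For $\theta\in[-1,1]$ and $t\in I$, the points $\{y_\theta\}(t)$ lie in a compact set, and $L$ extends holomorphically to a complex neighbourhood of that set. The series defining $T_L[y_\theta]$ therefore converges uniformly for complex $\theta$ near $[-1,1]$. So $T_L[y_\theta]\cdot\zeta$ is analytic in $\theta$, and it vanishes at $\theta=1$.
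\end{proof}

Combining the theorem with Lemma~\ref{lem:var} gives a necessary and sufficient condition.

\begin{corollary}\label{cor:fixed}
Assume {\rm(I)}, let $L$ be analytic on $I\times\R^{4d}$, and let $C=\{z\}$. Then \eqref{P} has a local extremizer if and only if $E_L^z\equiv0$, and this holds if and only if $\cL$ is constant on the admissible functions.
\end{corollary}

\subsection{Isoperimetric problem}

We keep assumption (I) and add to \eqref{P} the constraints
\begin{equation}\label{iso}
\cJ_i[y]=\int_a^bF_i\{y\}(t)\,d_\sigma t=\gamma_i,\qquad i=1,\dots,m .
\end{equation}
Local extremizers are now compared only with functions satisfying \eqref{iso}.

The usual way to restore the constraints is to add fixed correcting variations. This is not enough here, since the correction may cost more than the gain of order $\tau^{k+1}$ in Lemma~\ref{lem:blow}. Instead we balance variations on one orbit against variations on the other, at several scales. The next lemma solves the model equations. The separation of scales by a convex function of the exponents is a device borrowed from Viro's patchworking (see \cite{St}).

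\begin{lemma}\label{lem:alg}
Let $(\kappa_i,e_i)$, $1\le i\le m$, be distinct pairs of positive integers. There are $c_j\in\{a,b\}$ and positive integers $n_j$, $1\le j\le2m$, with the following properties.
\begin{enumerate}
\item $|n_j-n_{j'}|\ge4$ whenever $j\ne j'$ and $c_j=c_{j'}$.
\item With $x_j=c_j^*q^{n_j}$, the map $P:\R^{2m}\to\R^m$ given by $P_i(s)=\sum_j\eps(c_j)x_j^{\kappa_i}s_j^{e_i}$ has a regular zero.
\end{enumerate}
\end{lemma}

\begin{proof}
All $x_j$ have the same sign, so we may replace them by $|x_j|$. For each value $r$ of the ratios $\kappa_i/e_i$, let $G_r=\{i:\kappa_i=re_i\}$. The exponents $e_i$, $i\in G_r$, are distinct. Choose positive integers $M$ and $R$ such that $Mr$ is an integer and $r<R$ for all these $r$.

We use as indices the $2m$ triples $j=(r,l,c)$ with $1\le l\le|G_r|$ and $c\in\{a,b\}$. For a large integer $N$ put
\[
c_j=c,\qquad n_j=4l+2MN(R-r),\qquad s_j=X_j\,|c^*q^{4l}|^{-r}q^{MNr^2},
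\]
where the $X_j$ are new variables. Property (1) holds for large $N$. For $i\in G_\rho$,
\[
|x_j|^{\kappa_i}s_j^{e_i}=\bigl(|x_j|^{\rho}s_j\bigr)^{e_i}
=q^{MNe_i(2R\rho-\rho^2)}\Bigl(X_j\,|c^*q^{4l}|^{\rho-r}q^{MN(r-\rho)^2}\Bigr)^{e_i}.
\]
Divide $P_i$ by the first factor on the right, which does not depend on $j$. As $N\to\infty$, the resulting polynomial in $X$ converges coefficientwise to
\[
\sum_{l=1}^{|G_\rho|}\bigl(X_{\rho,l,a}^{e_i}-X_{\rho,l,b}^{e_i}\bigr).
\]
The limit map vanishes at $X_{r,l,c}=l$. Its Jacobian there with respect to the variables $X_{r,l,a}$ is block diagonal, with blocks $(e_il^{e_i-1})_{i\in G_r,\,l\le|G_r|}$. Each block is invertible, because by Descartes' rule a non-zero polynomial with at most $|G_r|$ monomials has fewer than $|G_r|$ positive roots. Lemma~\ref{lem:stable} now gives (2) for large $N$.
\end{proof}

The next result says that regular points are dense in every level set of independent analytic functionals.

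\begin{proposition}\label{prop:dense}
Assume {\rm(I)}. Let $L_1,\dots,L_m$ be analytic on $I\times\R^{4d}$, with functionals $\cL_1,\dots,\cL_m$. Let $y\in\Y$ and $z=z(y)$, and suppose that $E_{L_1}^z,\dots,E_{L_m}^z$ are linearly independent over $\R$. Then every neighbourhood of $y$ contains a function $y^*$ such that $z(y^*)=z$, $\cL_i[y^*]=\cL_i[y]$ for all $i$, and
\[
h\longmapsto\bigl(\delta\cL_1[y^*,h],\dots,\delta\cL_m[y^*,h]\bigr)
\]
maps $\{h\in\Y:z(h)=0\}$ onto $\R^m$.
\end{proposition}

\begin{proof}
The statement is unchanged if the $L_i$ are replaced by another basis of their span $V$.

\emph{Step 1: a basis adapted to the order.} Let $V_k\subset V$ be the subspace of Lagrangians of order at least $k$ at $y$. These subspaces decrease. By analyticity, an element of all of them has $E^z\equiv0$, and so is zero by independence. Thus $V_k=0$ for large $k$.

Take as basis of $V$ a union of bases of complements of $V_{k+1}$ in $V_k$. Let $k_i$ be the index $k$ to which $L_i$ belongs. Let $\Psi^i_\tau$ and $\Phi_i$ be given by Lemma~\ref{lem:blow} for $L_i$ and $k_i$. A non-trivial combination of the $L_i$ with $k_i=k$ is not in $V_{k+1}$. By Lemma~\ref{lem:blow}, the analytic germs $\Phi_i$ with $k_i=k$ are therefore linearly independent.

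\emph{Step 2: restriction to a curve.} Give the $3d$ coordinates of $\xi$ positive weights that are linearly independent over $\mathbb{Q}$. Different monomials then have different weights, and only finitely many have weight below any given bound. Apply Gaussian elimination within each group $\{i:k_i=k\}$. We may then assume that the monomials of least weight in the Taylor series of the $\Phi_i$ of one group are distinct and have coefficient $1$.

Only finitely many monomials compete for the least weight. So after a small change of the weights, each of these monomials is still the unique one of least weight in its series, and their weights are still distinct within a group. We may thus take the weights rational and, after scaling, equal to positive integers $\nu_1,\dots,\nu_{3d}$. With $\Gamma(s)=(s^{\nu_1},\dots,s^{\nu_{3d}})$ we get
\begin{equation}\label{lead}
\Phi_i(\Gamma(s))=s^{e_i}(1+O(s)).
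\end{equation}
Here $e_i\ge1$ because $\Phi_i(0)=0$. The pairs $(\kappa_i,e_i)$, where $\kappa_i=k_i+1$, are distinct.

\emph{Step 3: balancing the two orbits.} Take $c_j,n_j,x_j$ and $P$ from Lemma~\ref{lem:alg}. For small $s\in\R^{2m}$ put
\[
Q_i(s)=\sum_j\eps(c_j)x_j^{\kappa_i}\Phi_i(\Gamma(s_j)).
\]
By \eqref{lead} and analyticity, $\eta^{-e_i}Q_i(\eta s)\to P_i(s)$ in $C^1$ on bounded sets as $\eta\downarrow0$. By Lemma~\ref{lem:stable}, $Q$ has regular zeros arbitrarily close to $0$. Given $\delta>0$, fix one of them, $s^*$, such that $K\sum_j|\Gamma(s_j^*)|<\delta$ and all $\Gamma(s^*_j)$ are interior to the balls of Lemma~\ref{lem:blow}.

Put
\[
\tau_{j,n}=\sigma^{n+n_j}(c_j),\qquad y_{n,s}=y+\sum_jh_{\tau_{j,n},\Gamma(s_j)} .
\]
The orbits are disjoint and Lemma~\ref{lem:alg}(1) holds, so these $2m$ variations affect disjoint sets of terms of $\cL_i$. Their effects therefore add:
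\[
q^{-n\kappa_i}\bigl(\cL_i[y_{n,s}]-\cL_i[y]\bigr)
=\sum_j\eps(c_j)\,(q^{-n}\tau_{j,n})^{\kappa_i}\,\Psi^i_{\tau_{j,n}}(\Gamma(s_j)).
\]
By \eqref{star}, $q^{-n}\tau_{j,n}\to x_j$. By Lemma~\ref{lem:blow} the right side tends to $Q_i(s)$ in $C^1$ near $s^*$. Lemma~\ref{lem:stable} yields regular zeros $s^{(n)}\to s^*$ of the maps $s\mapsto(\cL_i[y_{n,s}]-\cL_i[y])_i$. For large $n$, the function $y^*=y_{n,s^{(n)}}$ has the required properties, and $\|y^*-y\|<\delta$ by \eqref{small}.
\end{proof}

\begin{theorem}[Rigidity for normal and abnormal extremizers]\label{thm:iso}
Assume {\rm(I)}. Let $L,F_1,\dots,F_m$ be analytic on $I\times\R^{4d}$, and let $C$ be a translate of a linear subspace $Z\subset\R^{2d}$. Let $\ty$ be a local extremizer of \eqref{P} subject to \eqref{iso}, and $z=z(\ty)$. Then there is $(\lambda_0,\dots,\lambda_m)\ne0$ such that $H=\lambda_0L-\sum_{i=1}^m\lambda_iF_i$ satisfies
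\[
E_H^z\equiv0\ \text{ on }I\times\R^{3d},\qquad T_H[\ty]\cdot\zeta=0\ \text{ for all }\zeta\in Z .
\]
In particular, $\lambda_0\cL-\sum\lambda_i\cJ_i$ is constant on $\{y\in\Y:z(y)=z\}$.
\end{theorem}

\begin{proof}
For $\lambda\in\R^{m+1}$ write $H_\lambda=\lambda_0L-\sum\lambda_iF_i$, and let $\mathcal H_\lambda$ be its functional. Let $\Lambda=\{\lambda:E^z_{H_\lambda}\equiv0\}$, and let $\Lambda'$ be a complement of $\Lambda$.

Apply Proposition~\ref{prop:dense} to the Lagrangians $H_\lambda$, with $\lambda$ running through a basis of $\Lambda'$. We obtain $y_n\to\ty$ with $z(y_n)=z$ and with two properties for each non-zero $\lambda\in\Lambda'$: first $\mathcal H_\lambda[y_n]=\mathcal H_\lambda[\ty]$, and second
\begin{equation}\label{reg}
\delta\mathcal H_\lambda[y_n,h]\ne0\quad\text{for some $h$ with }z(h)=0 .
\end{equation}
(If $\Lambda'=0$, take $y_n=\ty$.) For $\lambda\in\Lambda$, the equality $\mathcal H_\lambda[y_n]=\mathcal H_\lambda[\ty]$ follows from Lemma~\ref{lem:var}. Hence $\cL[y_n]=\cL[\ty]$ and $\cJ_i[y_n]=\gamma_i$. So $y_n$ is a local extremizer of the constrained problem for large $n$.

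For such $n$, the linear map $h\mapsto(\delta\cL[y_n,h],\delta\cJ_1[y_n,h],\dots,\delta\cJ_m[y_n,h])$ on $\{h:z(h)\in Z\}$ is not onto. Otherwise the inverse function theorem, on a subspace of dimension $m+1$, would give nearby functions satisfying all the constraints with both larger and smaller values of $\cL$. Hence there is a unit vector $\lambda^n$ with
\[
\delta\mathcal H_{\lambda^n}[y_n,h]=0\quad\text{whenever }z(h)\in Z .
\]
When $z(h)=0$, the $\Lambda$-component of $\lambda^n$ contributes nothing, by Lemma~\ref{lem:var}. By \eqref{reg} the $\Lambda'$-component is then zero, that is, $\lambda^n\in\Lambda$. Taking $h=h_\zeta$ in Lemma~\ref{lem:var} gives $T_{H_{\lambda^n}}[y_n]\cdot\zeta=0$ for $\zeta\in Z$. By continuity, any limit point of $(\lambda^n)$ has the stated properties.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

In the examples $d=1$, $\sigma(t)=qt+\omega$, and $u,v$ stand for $y(\sigma(t))$ and $D[y](t)$.

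\begin{example}
Let $[a,b]=[0,1]$, $L=u+\frac12v^2$ and $y(1)=1$. This is the first example of \cite[Section 4]{MM}, where a global minimizer is asserted for all $q$ and $\omega$. The end-points are interlaced when $\omega>1-q$ and $1\notin O_0$. Since $E_L^z=\mu(t)+v-w\not\equiv0$, the problem then has no local extremizer.

For a direct check take $q=\frac12$ and $\omega=\frac34$. The weights $\eps\mu$ at $1$ and at $\sigma(1)=\frac54$ are $-\frac14$ and $-\frac18$. If $y$ solves the Euler--Lagrange equation, adding $s$ to $y(\frac54)$ changes $\cL$ by
\[
-\tfrac18(4s)^2-\tfrac1{16}(8s)^2=-6s^2 .
\]
Thus the convexity criteria of \cite[Theorem 3.5]{MT} and \cite[Subsection 3.4]{MM} fail for interlaced end-points. Their proofs integrate a pointwise inequality, which requires positive weights.
\end{example}

\begin{example}
Let the end-points be interlaced, each fixed or free. Consider $L=v^2$ with the moment constraints $F_i=u^i$, $1\le i\le m$. The expressions $E_L^z=2(v-w)$ and $E_{F_i}^z=i\mu(t)u^{i-1}$ are linearly independent. By Theorem~\ref{thm:iso} there is no local extremizer, normal or abnormal, for any $m$ and any $\gamma_i$. The same holds for the degenerate Lagrangian $L=u^{m+1}$.
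\end{example}

\begin{example}
Dependence on a free end-point does allow non-constant analytic problems with extremizers. Let the end-points be interlaced, $y(a)=0$, and $L=y(b)^2(1+v^2)$. Then $E_L^z=2y(b)^2(v-w)$, so Theorem~\ref{thm:rigid} forces $y(b)=0$ at every local extremizer. On the other hand,
\[
\cL[y]\ge y(b)^2\Bigl(b-a-\|y\|^2\sum_{t\in S}|\mu(t)|\Bigr),
\]
so $y=0$ is a local minimizer.
\end{example}

\begin{example}
Neither interlacing nor analyticity of $L$ can be dropped from Theorem~\ref{thm:rigid}. Impose $y(a)=y(b)=0$. For separated or resonant end-points, $y=0$ minimizes the integral of $L=v^2$, although $E_L^z=2(v-w)\not\equiv0$.

Now let $\omega=0$ and let $0<a<b$ be interlaced. Choose a smooth function $\chi$ of period $\log(1/q)$ with $\chi(\log a)=-1$ and $\chi(\log b)=1$. The Lagrangian $L=e^{-1/t}\chi(\log t)\,v^2$, extended by $0$ for $t\le0$, is $C^\infty$, and
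\[
\cL[y]=\sum_{t\in S}|\mu(t)|e^{-1/t}(D[y](t))^2 .
\]
Again $y=0$ is a global minimizer and $E_L^z\not\equiv0$. For smooth Lagrangians, therefore, the vanishing to infinite order in Theorem~\ref{thm:jets} cannot be improved to identical vanishing.
\end{example}

\section{Conclusions}\label{sec:con}

For differentiable Lagrangians and end-points other than $\omega_0$, the generalized natural boundary conditions need only an integrable Lipschitz bound in the end-point variables, and no non-integrable bound suffices. For interlaced end-points and analytic data, the Euler--Lagrange equation and these conditions hold on the whole class of functions sharing the end values of an extremizer. Under finitely many isoperimetric constraints, some non-trivial combination of the Lagrangians has identically vanishing Euler--Lagrange expression.

Our rigidity proofs use $0<\sigma'(\omega_0)<1$. They do not cover general quantum operators with $\sigma'(\omega_0)\in\{0,1\}$, and we have not treated the higher-order problems of \cite{BMT}. We leave both questions open.

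\end{document}
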